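# Sparse Autoencoders on Images with Smooth Edges: The Exact Width–Sparsity Scaling Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Donoho, 2001, determined how sparsely images with smooth edges can be coded when the dictionary may have any polynomial size. This leaves open how large the dictionary has to be, and what is lost when it is smaller. We answer both questions for sparse autoencoders with a Lipschitz encoder of arbitrary architecture. For binary images with $C^\beta$ edges, in every dimension and for every $\beta>1$, we find the optimal loss with $M$ atoms and $N$ active latents, up to constants and for all $M$ and $N$. In the plane it is
$$N^{-\beta}+\max_{1\le k<\beta}\,(N/M)^{1/(k+1)}N^{-k/2},$$
with $k$ ranging over the integers. Optimally sparse coding of $C^2$, $C^3$, and $C^4$ edges thus takes on the order of $N^4$, $N^7$, and $N^{11}$ atoms, respectively.

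## I. Introduction

Sparse coding represents each data point by a few atoms of a learned, overcomplete dictionary [1]. Sparse autoencoders compute the code with a neural network and are now trained with millions of atoms [2]. Their two main resources are the width $M$, which is the number of atoms, and the sparsity $N$, which is the number of atoms used per input.

Donoho [3] formalized sparse coding for images with smooth edges. For planar $C^\beta$ edges and dictionaries of polynomial size, the best exponent of the squared error is that of $N^{-\beta}$. Wedgelets [4] reach it for $\beta\le2$, and surflets [5] and bandlets [6] reach it for larger $\beta$. The matching lower bounds count bits, so they depend on the width only through $\log M$. Stronger limitations are known for particular systems, such as $\alpha$-curvelets [7], but these do not cover learned dictionaries. The need for a small dictionary that gives optimal representations also arises in the analysis of learned denoisers [8].

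On the empirical side, Gao et al. [2] fitted the loss of sparse autoencoders by a law of the form $A(N)M^{-\alpha(N)}+B(N)$, in which the exponent $\alpha(N)$ grows with $N$. Zaher et al. [9] relate such fits to the geometry of the data. Michaud, Gorton, and McGrath [10] derive scaling regimes by assuming a power law for the loss on each feature manifold, and they leave its exponent undetermined. To our knowledge, the joint dependence of the optimal loss on $M$ and $N$ has not been determined for any model of images with edges.

*Contributions.* We determine this dependence, up to constants, for stable autoencoders on the horizon model in every dimension. The lower bound holds for every dictionary and every Lipschitz encoder. The upper bound is attained by a ReLU encoder of bounded depth. As a consequence, optimal sparsity requires only bounded overcompleteness when $\beta\le2$. When $\beta>2$ it requires polynomial overcompleteness, of a degree that we compute. The main technical step bounds how many curved edges a single atom can correlate with. For this we prove a scale-invariant Fourier extension estimate for polynomial phases of any degree in any number of variables, starting from Drury's theorem for one variable [11].

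*Notation.* Throughout, $d\ge2$ and $n:=d-1$. We write $|E|$ for Lebesgue measure, $t_+:=\max\{t,0\}$, and $\hat\chi(\lambda):=\int\chi(y)e^{-\mathrm i\lambda y}dy$. The space of real polynomials of degree at most $k$ in $m$ variables is $\mathcal P_{m,k}$. Its subspace with zero constant term is $\mathcal P^0_{m,k}$. Both carry Lebesgue measure on the monomial coefficients. With $\alpha$ ranging over $\mathbb N_0^m$, set
$$D(m,k):=\sum_{|\alpha|\le k}1=\binom{m+k}{m},\qquad s(m,k):=\sum_{|\alpha|\le k}\alpha_1=\frac{k\,D(m,k)}{m+1}.$$
We abbreviate $D_k:=D(n,k)$ and $s_k:=s(n,k)$, so that $\sum_{|\alpha|\le k}|\alpha|=ns_k$. Constants $c,C>0$ may change from line to line. They depend only on $d$ and on the parameters $\beta,K$ of Definition 2.

## II. Stable sparse autoencoders

Let $\mathcal F$ be a set of real functions in $L^2([0,1]^d)$.

**Definition 1.** An *$(M,N,L)$-autoencoder* on $\mathcal F$ consists of an encoder $\Phi:\mathcal F\to\mathbb R^M$ and a decoder $\Psi z:=g_0+\sum_{i=1}^Mz_ig_i$, with $g_i\in L^2([0,1]^d)$, such that

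1. $\|g_i\|_2\le1$ for $1\le i\le M$,
2. $\Phi(f)$ has at most $N$ non-zero entries for every $f\in\mathcal F$,
3. $\|\Phi(f)-\Phi(f')\|_2\le L\|f-f'\|_2$ for all $f,f'\in\mathcal F$.

Its *loss* is $\sup_{f\in\mathcal F}\|f-\Psi\Phi(f)\|_2^2$. The infimum of the loss over all $(M,N,L)$-autoencoders is denoted by $\mathcal E_L(M,N)$.

Conditions 1 and 2 describe the usual architecture with normalized decoder columns. Condition 3 is the stability requirement on encoders from [12], imposed only on the data. We assume nothing about the depth of the encoder, or about the shape, localization, or coherence of the atoms.

## III. Horizon functions

We use the standard model of a binary image with one smooth edge [4], [5]. For $h:[0,1]^n\to\mathbb R$, let
$$f_h(x,y):=\mathbb 1\{y\le h(x)\},\qquad (x,y)\in[0,1]^n\times[0,1].$$

**Definition 2.** Let $\beta>1$, $K>0$, and $r:=\lceil\beta\rceil-1$. The set $\mathcal H$ consists of all $h:[0,1]^n\to[0,1]$ such that the derivatives of $h-\frac12$ of orders $0,\dots,r$ are bounded by $K$, and those of order $r$ are Hölder continuous with exponent $\beta-r$ and constant $K$. The class of *horizon functions* is $\mathcal F:=\{f_h: h\in\mathcal H\}$.

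For arbitrary $h,h'$ we have
$$\|f_h-f_{h'}\|_2^2\le\|h-h'\|_1,\tag{1}$$
with equality on $\mathcal H$. If $h$ and $h+\delta$ are in $\mathcal H$, with $\delta>0$, then Condition 3 gives
$$\|\Phi(f_{h+\delta})-\Phi(f_h)\|_2\le L\sqrt\delta.\tag{2}$$
This is an instance of the deformation bound for Lipschitz feature maps on images with edges due to Grohs, Wiatowski, and Bölcskei [13].

We also need a random image. Let
$$h_a(x):=\tfrac12+\sum_{|\alpha|\le r}a_\alpha x^\alpha,$$
where $a$ is uniform on $A:=[-\kappa,\kappa]^{D_r}$. The constant $\kappa>0$ is fixed small enough that $h_a\in\mathcal H$ for all $a\in A$.

## IV. Main results

The scaling law has one term for each polynomial degree $k\in\{1,\dots,r\}$, namely
$$\Delta_k(M,N):=\big(MN^{s_k-1}\big)^{-1/D_k}=(N/M)^{1/D_k}N^{-k/d}.$$
In particular, $\Delta_1=M^{-1/d}$. To see where these terms come from, cut the domain of the edge into $N$ cubes of side $\ell$. Listing the polynomial pieces of degree $k$ on all cubes to accuracy $\delta\le\ell^k$ takes about $N\prod_{|\alpha|\le k}(\ell^{|\alpha|}/\delta)$ atoms. This number equals $M$ when $\delta=\Delta_k$.

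A general dictionary could try to do better with atoms that serve many edges at once, or by exploiting cancellations between atoms. Our first result shows that it cannot, even on average.

**Proposition 1.** *Let $L\ge1$ and $1\le k\le r$. Every $(M,N,L)$-autoencoder on $\mathcal F$ satisfies*
$$\mathbb E\,\|f_{h_a}-\Psi\Phi(f_{h_a})\|_2^2\ \ge\ c\,L^{-2k/d}\,\Delta_k(M,N).$$

The proof is in Appendix A. The second result, proved in Appendix B, is a floor that no width removes.

**Proposition 2.** *For all $M,N,L$, we have $\mathcal E_L(M,N)\ge cN^{-\beta/n}$.*

The third result, proved in Appendix C, is the matching construction.

**Proposition 3.** *There are constants $C_0,L_0\ge1$ with the following property. For all real $m\ge1$ and $\delta\in[m^{-\beta},1]$, there is an autoencoder on $\mathcal F$ with Lipschitz constant $L_0$, loss at most $C_0\delta$, sparsity at most $C_0m^n$, and width at most*
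$$C_0\max_{0\le k\le r}m^{n(1-s_k)}\delta^{-D_k}.\tag{3}$$
*Its encoder is a ReLU network with non-negative outputs, whose depth depends only on $d$ and $\beta$.*

Together these give the scaling law.

**Theorem 1.** *For all integers $M,N\ge1$ and all $L\ge L_0$,*
$$c\,L^{-2r/d}\,\Delta(M,N)\ \le\ \mathcal E_L(M,N)\ \le\ C\,\Delta(M,N),$$
*where*
$$\Delta(M,N):=N^{-\beta/(d-1)}+\max_{1\le k\le r}\,(N/M)^{1/D_k}N^{-k/d}.$$

*Proof.* The lower bound follows from Propositions 1 and 2.

For the upper bound, put $M':=M/C_0$ and $N':=N/C_0$. If either is less than $1$, then $\Delta(M,N)\ge c$, and the zero autoencoder suffices. Otherwise, apply Proposition 3 with
$$m:=\min\{N'^{1/n},M'^{1/d}\},\qquad \delta:=\max\Big\{m^{-\beta},\max_{1\le k\le r}\Delta_k(M',m^n)\Big\}\le1.$$
The sparsity is at most $N$. The terms with $k\ge1$ in the maximum in (3) are at most $M'$ by the choice of $\delta$. The term with $k=0$ is $m^n/\delta\le M'^{n/d}M'^{1/d}=M'$. Hence the width is at most $M$.

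If $m^n=N'$, then $\delta\le C\Delta(M,N)$ directly. If $m^d=M'$, then $M'm^{n(s_k-1)}=m^{1+ns_k}\ge m^{D_k}$, because $ns_k=\sum_{|\alpha|\le k}|\alpha|\ge D_k-1$. In that case $\delta\le1/m\le C\Delta_1(M,N)$. ∎

For example, take $d=2$, $\beta=4$, and a fixed $L\ge L_0$. There are four regimes.

| Width | Order of the optimal loss |
|---|---|
| $M\le N^4$ | $M^{-1/2}$ |
| $N^4\le M\le N^7$ | $M^{-1/3}N^{-2/3}$ |
| $N^7\le M\le N^{11}$ | $M^{-1/4}N^{-5/4}$ |
| $M\ge N^{11}$ | $N^{-4}$ |

At fixed $M$, increasing $N$ moves up the table. The law therefore has two qualitative features of the fits in [2]: a floor that depends on the sparsity, and a width exponent that steepens as more latents are active.

**Remark 1.** The encoder need not be continuous for Proposition 1, provided the dictionary is well conditioned. Suppose $\|\sum_iz_ig_i\|_2\ge\|z\|_2/L$ for all $2N$-sparse $z$. Then (6) below gives $\|z\|_2\le2L\sqrt\delta$, which can replace (2). So Proposition 1 holds for every measurable $N$-sparse encoder into such a dictionary, including TopK encoders and exhaustive search.

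**Remark 2.** We do not know whether the terms with $k\ge2$ persist when both the encoder and the dictionary are arbitrarily unstable. The lower bounds extend to every class that contains $\mathcal F$, such as images with smoothly varying intensities. The upper bound is proved for $\mathcal F$ only.

Theorem 1 also tells us how overcomplete an optimal dictionary must be.

**Corollary 1.** *Fix $L\ge L_0$. Widths $M=M(N)$ achieve the optimal loss $O(N^{-\beta/n})$ if and only if $M=\Omega(N^\gamma)$, where*
$$\gamma:=1+\frac1n\sum_{|\alpha|\le r}(\beta-|\alpha|).$$
*Without a sparsity constraint, the width needed for the same loss has order $N^{d\beta/n}$. The ratio of the two widths is bounded if and only if $\beta\le2$.*

*Proof.* We have $\Delta_k=O(N^{-\beta/n})$ if and only if $M=\Omega(N^{\gamma_k})$, where $\gamma_k:=1+\frac1n\sum_{|\alpha|\le k}(\beta-|\alpha|)$. These exponents increase strictly with $k$, from $\gamma_1=d\beta/n$ to $\gamma_r=\gamma$. The second claim holds because $\Delta(M,M)$ has order $M^{-1/d}$. Finally, $r=1$ exactly when $\beta\le2$. ∎

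For $d=2$ and integer $\beta$, we get $\gamma=1+\beta(\beta+1)/2$. The required overcompleteness is then $N^{(\beta-1)(\beta-2)/2}$.

## Appendix A. Proof of Proposition 1

We test the code against a function that oscillates across the edge. Let
$$\chi:=\sum_{j=0}^d(-1)^j\binom dj\mathbb 1_{(-j,\,1-j]},\qquad B:=\|\chi\|_2\ge1.$$
Then $\chi=1$ on $(0,1]$ and $|\hat\chi(\lambda)|=|1-e^{\mathrm i\lambda}|^{d+1}/|\lambda|$. For $\delta>0$, define
$$\psi_a(x,y):=\chi\big((y-h_a(x))/\delta\big),$$
so that $\|\psi_a\|_2\le B\sqrt\delta$. Set $q:=2s_k\ge2$. Lemma 1 below states that every $g\in L^2([0,1]^d)$ satisfies
$$\mathbb E\,|\langle g,\psi_a\rangle|^q\le C\delta^{D_k+s_k}\|g\|_2^q.\tag{4}$$
We first deduce the proposition from (4).

Take any $\delta>128B^2\,\mathbb E\|f_{h_a}-\Psi\Phi(f_{h_a})\|_2^2$. It suffices to show that $\delta\ge cL^{-2k/d}\Delta_k$. Since $\Delta_k\le1$, we may assume $\delta\le\kappa/2$.

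Call $a\in A$ *good* if
$$\|f_{h_a}-\Psi\Phi(f_{h_a})\|_2\le\sqrt\delta/(4B).\tag{5}$$
By Markov's inequality, the points that are not good make up at most $1/8$ of $A$. Adding $\delta$ to the constant coefficient $a_0$ moves at most $1/4$ of $A$ out of $A$. So with probability at least $1/2$, both $a$ and its shift are good.

For such $a$, let $z:=\Phi(f_{h_a+\delta})-\Phi(f_{h_a})$. This vector is $2N$-sparse, and $\|z\|_2\le L\sqrt\delta$ by (2). By (5),
$$\Big\|f_{h_a+\delta}-f_{h_a}-\sum_{i=1}^Mz_ig_i\Big\|_2\le\frac{\sqrt\delta}{2B}.\tag{6}$$
We have $\langle f_{h_a+\delta}-f_{h_a},\psi_a\rangle=\delta$. Hence (6) and Hölder's inequality give
$$\frac\delta2\le\sum_{i=1}^Mz_i\langle g_i,\psi_a\rangle\le(2N)^{\frac12-\frac1q}L\sqrt\delta\,\Big(\sum_{i=1}^M|\langle g_i,\psi_a\rangle|^q\Big)^{1/q}.$$
Raise this to the power $q$, integrate over the event of probability at least $1/2$, and use (4). The result is
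$$\delta^{s_k}\le CL^{2s_k}N^{s_k-1}M\,\delta^{D_k+s_k}.$$
Since $2s_k/D_k=2k/d$, this is the required bound. ∎

The rest of this appendix proves (4). For $G\in L^2([0,1]^m)$ and a real polynomial $P$, write
$$T_mG(P):=\int_{[0,1]^m}G(x)e^{\mathrm iP(x)}dx.$$
Lemma 1 reduces (4) to an estimate for $T_n$, which is Lemma 2. That estimate in turn uses the determinant inequality in Lemma 3.

**Lemma 1.** *Inequality (4) holds for all $\delta>0$ and $1\le k\le r$.*

*Proof.* Condition on the coefficients $a_\alpha$ with $|\alpha|>k$. Then $h_a=a_0+P+R$, where $P\in\mathcal P^0_{n,k}$ and $R$ is fixed. Put
$$G_\lambda(x):=e^{\mathrm i\lambda R(x)}\int_0^1g(x,y)e^{-\mathrm i\lambda y}dy,$$
so that $\int\|G_\lambda\|_2^2\,d\lambda=2\pi\|g\|_2^2$. Parseval's identity in $y$ gives
$$\langle g,\psi_a\rangle=\frac\delta{2\pi}\int_{\mathbb R}e^{\mathrm i\lambda a_0}\,\overline{\hat\chi(\delta\lambda)}\;T_nG_\lambda(\lambda P)\,d\lambda.$$
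The space $\mathcal P^0_{n,k}$ has dimension $D_k-1$. By Lemma 2 and scaling,
$$\|T_nG_\lambda(\lambda\,\cdot)\|_{L^q(dP)}\le C|\lambda|^{-\vartheta}\|G_\lambda\|_2,\qquad\vartheta:=\frac{D_k-1}q\le d.$$
Let $1/q':=1-1/q$ and $1/t:=1/2-1/q$. Apply the Hausdorff–Young inequality in $a_0$, then Minkowski's inequality (valid as $q'\le q$), then Hölder's inequality in $\lambda$:
$$\begin{aligned}\|\langle g,\psi_a\rangle\|_{L^q(da_0\,dP)}&\le C\delta\,\big\||\lambda|^{-\vartheta}\hat\chi(\delta\lambda)\,\|G_\lambda\|_2\big\|_{L^{q'}(d\lambda)}\\&\le C\delta^{1+\vartheta-1/t}\,\big\||\lambda|^{-\vartheta}\hat\chi\big\|_t\,\|g\|_2.\end{aligned}$$
The function $|\lambda|^{-\vartheta}\hat\chi(\lambda)$ is bounded and is $O(1/|\lambda|)$ at infinity. It therefore lies in $L^t$, since $t\in(2,\infty]$. The exponent of $\delta$ equals $1/2+D_k/q$. As $(a_0,P)$ has a bounded density, taking $q$-th powers proves (4). ∎

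We use the following case of Drury's restriction theorem [11]. For $l\ge2$ and $G\in L^2([0,1])$,
$$\int_{\mathbb R^l}\Big|\int_0^1G(t)e^{\mathrm i(b_1t+\dots+b_lt^l)}dt\Big|^{l(l+1)}db\le C_l\|G\|_2^{l(l+1)}.\tag{7}$$
For $l=1$, this is Plancherel's theorem. The next lemma extends (7) to several variables. For quadratic phases, see Oberlin [14]. The device of using the values of a polynomial at several points as coordinates comes from the theory of Radon-like operators; see Gressman [15].

**Lemma 2.** *For all $m,k\ge1$ and $G\in L^2([0,1]^m)$,*
$$\|T_mG\|_{L^{2s(m,k)}(\mathcal P^0_{m,k})}\le C_{m,k}\|G\|_2.$$

*Proof.* The case $k=1$ is Plancherel's theorem, and the case $m=1$ is (7). Fix $k\ge2$, let $m\ge2$, and assume the claim for $m-1$. Normalize $\|G\|_2=1$.

*Step 1: separating one variable.* Write the variables as $(x,t)\in[0,1]^{m-1}\times[0,1]$, and
$$P(x,t)=P_0(x)+\sum_{j=1}^kt^jP_j(x).$$
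Here $P_0\in\mathcal P^0_{m-1,k}$, and $P_j$ ranges over $\mathcal P_{m-1,k-j}$, which has dimension $e_j:=D(m-1,k-j)$. Put
$$s:=s(m,k),\quad q:=2s,\quad s':=s(m-1,k),\quad\sigma:=\sum_{l=0}^{k-1}s(m-1,l)>0.$$
Summing the exponent of $t$, and then that of $x_1$, over all monomials of $P$ gives
$$s=\sum_{j=1}^kje_j=s'+\sigma.\tag{8}$$
With $\mathbf P:=(P_1,\dots,P_k)$, define
$$F_{\mathbf P}(x):=\int_0^1G(x,t)\exp\Big(\mathrm i\sum_{j=1}^kt^jP_j(x)\Big)dt,\qquad\phi(x):=\|G(x,\cdot)\|_2.$$
Then $T_mG(P)=T_{m-1}F_{\mathbf P}(P_0)$, $|F_{\mathbf P}|\le\phi$, and $\|\phi\|_2=1$.

The operator $T_{m-1}$ maps $L^1$ to $L^\infty$, and by induction it maps $L^2$ to $L^{2s'}$. Since $q>2s'$, real interpolation [16, Sec. 5.3] shows that it maps the Lorentz space $L^{p,q}$ to $L^q$, where $1/p=1-s'/q$. By (8), $q/p=s+\sigma$. The dyadic expression for the Lorentz norm therefore gives
$$\int|T_mG(P)|^q\,dP_0\le C\sum_{v\in\mathbb Z}2^{vq}|E_v|^{s+\sigma},\qquad E_v:=\{2^v<|F_{\mathbf P}|\le2^{v+1}\}.\tag{9}$$

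*Step 2: a multilinear majorant.* Let $e:=e_1$. For $1\le i\le e$, set
$$l_i:=\max\{j:e_j\ge i\},\qquad q_i:=l_i(l_i+1)\ge2.$$
The $e_j$ decrease, so $j\le l_i$ holds exactly when $i\le e_j$. Hence $\sum_iq_i=2\sum_jje_j=q$.

Let $V_l:=\det(x_i^\alpha)$, with $|\alpha|\le l$ and $1\le i\le D(m-1,l)$, be the Vandermonde determinant of degree $l$ in the points $x_i\in\mathbb R^{m-1}$. Put $V:=V_0V_1\cdots V_{k-1}$, and
$$W(\mathbf P):=\int_{\{\phi>0\}^e}|V(x_1,\dots,x_e)|\prod_{i=1}^e|F_{\mathbf P}(x_i)|^{q_i}\phi(x_i)^{2-q_i}\,dx_1\cdots dx_e.$$
If $|E_v|>0$, Chebyshev's inequality shows that $E_v':=E_v\cap\{\phi^2\le2/|E_v|\}$ has measure at least $|E_v|/2$. On $(E_v')^e$, the product over $i$ is at least $2^{vq}(|E_v|/2)^{s-e}$, because every $q_i\ge2$. By Lemma 3, the integral of $|V|$ over $(E_v')^e$ is at least $c|E_v|^{e+\sigma}$. The sets $(E_v')^e$ are disjoint, so
$$\sum_{v}2^{vq}|E_v|^{s+\sigma}\le CW(\mathbf P).\tag{10}$$

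*Step 3: integrating the majorant.* Fix $x_1,\dots,x_e$ with $V\ne0$. Change variables from $\mathbf P$ to the values
$$b_{ij}:=P_j(x_i),\qquad1\le i\le e,\quad1\le j\le l_i.$$
This map is linear, and $db=|V|\,d\mathbf P$.

For $j>l_i$, the polynomial $P_j$ is determined by the $b_{i'j}$ with $i'\le e_j<i$. Thus $F_{\mathbf P}(x_i)$ depends only on the rows $1,\dots,i$ of $(b_{ij})$. The rows before the $i$-th enter only through a unimodular factor multiplying $G(x_i,t)$.

Integrate the rows in the order $i=e,e-1,\dots,1$. By (7) with $l=l_i$, row $i$ contributes at most $C\phi(x_i)^{q_i}$, uniformly in the earlier rows. Tonelli's theorem now gives
$$\int W(\mathbf P)\,d\mathbf P\le C\int\prod_{i=1}^e\phi(x_i)^2\,dx_1\cdots dx_e=C.$$
Together with (9) and (10), this completes the induction. ∎

The last lemma is a non-concentration inequality of the kind studied by Gressman [15], and Step 1 of its proof is his argument. We also use the Yomdin–Gromov lemma [17], [18], in the following form. A semialgebraic set $Z\subseteq[-1,1]^D$ of dimension $\mu$ is covered by the images of boundedly many $C^l$ maps $(0,1)^\mu\to Z$ whose derivatives up to order $l$ are bounded by $1$. The number of maps depends only on $D$, $l$, and the number and degrees of the polynomials that describe $Z$.

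**Lemma 3.** *Let $\mu,k\ge1$, $e:=D(\mu,k-1)$, and $\sigma:=\sum_{l<k}s(\mu,l)$. Let $V=V_0\cdots V_{k-1}$ be as above, for points in $\mathbb R^\mu$. Every measurable $E\subseteq[0,1]^\mu$ satisfies*
$$\int_{E^e}|V|\ge c_{\mu,k}|E|^{e+\sigma}.$$

*Proof.* Assume $|E|>0$.

*Step 1: from the mean to the supremum.* Equip $\mathcal P_{\mu,k^2}$ with the norm $\|R\|:=|E|^{-1}\int_E|R|$, and choose an Auerbach basis $u_1,\dots,u_\Lambda$. Then $\|u_i\|=1$, and $|R|\le\|R\|\sum_i|u_i|$ pointwise for every $R$ in this space. The set $E':=E\cap\{\sum_i|u_i|\le2\Lambda\}$ has measure at least $|E|/2$, and $\sup_{E'}|R|\le2\Lambda\|R\|$. Applying this to $V$ in each of its $e$ variables gives
$$\sup_{(E')^e}|V|\le C|E|^{-e}\int_{E^e}|V|.$$
It remains to find points of $E'$ at which $|V|\ge c|E'|^\sigma$.

*Step 2: choosing the points.* List the monomials $\pi_1,\dots,\pi_e$ in order of degree. Given $x_1,\dots,x_{i-1}$ and $R_1,\dots,R_{i-1}$, let $R_i\in\pi_i+\operatorname{span}(R_1,\dots,R_{i-1})$ be the polynomial that vanishes at $x_1,\dots,x_{i-1}$. Put $\rho_i:=\sup_{E'}|R_i|\in(0,\infty)$, and choose $x_i\in E'$ with $|R_i(x_i)|\ge\rho_i/2$. For $l<k$ and $D:=D(\mu,l)$, triangularity gives
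$$|V_l|=\prod_{i\le D}|R_i(x_i)|\ge2^{-D}\prod_{i\le D}\rho_i.$$
Since $V_0=1$, it suffices to prove that, for $1\le l<k$,
$$\prod_{i\le D}\rho_i\ge c|E'|^{s(\mu,l)}.\tag{11}$$

*Step 3: proof of (11).* The map $\Gamma:=(R_i/\rho_i)_{i\le D}:\mathbb R^\mu\to\mathbb R^D$ has a linear left inverse, because the $R_i$ span $\mathcal P_{\mu,l}$. The set $Z:=\Gamma(\mathbb R^\mu)\cap[-1,1]^D$ contains $\Gamma(E')$. It is semialgebraic, of dimension $\mu$ and of bounded complexity.

The Yomdin–Gromov maps for $Z$ therefore have the form $\Gamma\circ\varphi$, where the maps $\varphi$ are $C^l$ and their images cover $E'$. By the area formula, one of the $\varphi$ has a point $t_0$ at which its Jacobian matrix $S$ satisfies $|\det S|\ge c|E'|$.

Let $\mathcal J$ send $R\in\mathcal P_{\mu,l}$ to the Taylor polynomial of degree $l$ of $u\mapsto R(\varphi(t_0+u))$ at $0$. Use the basis $(x-\varphi(t_0))^\alpha$ in the domain; this change of basis has determinant $1$. Then $\mathcal J$ is block triangular by degree, and its diagonal blocks are $R\mapsto R\circ S$ on homogeneous polynomials. Hence
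$$|\det\mathcal J|=|\det S|^{s(\mu,l)}.$$
Indeed, this is immediate for diagonal $S$, holds for orthogonal $S$ by compactness of the orthogonal group, and follows in general from the singular value decomposition.

The basis $(R_i/\rho_i)_{i\le D}$ has determinant $\prod_i\rho_i^{-1}$ relative to the monomials. The map $\mathcal J$ sends it to polynomials with coefficients bounded by $1$. Thus $|\det S|^{s(\mu,l)}\prod_i\rho_i^{-1}\le D!$, which proves (11). ∎

## Appendix B. Proof of Proposition 2

We find two distant images with the same code. The argument adapts the use of the Borsuk–Ulam theorem in the theory of nonlinear widths [19].

Let $m:=\lceil(4N)^{1/n}\rceil$, and split $[0,1]^n$ into $m^n\ge4N$ cubes with lower corners $x_1,\dots,x_{m^n}$. For $\theta$ in the unit sphere $S^{2N}\subset\mathbb R^{2N+1}$, the polynomial $p_\theta(t):=\sum_{j=0}^{2N}\theta_jt^j$ has at most $2N$ zeros. Let $\rho(\theta)$ be the $(2N+1)$-th smallest of $|p_\theta(1)|,\dots,|p_\theta(m^n)|$. It is a positive, even, continuous function of $\theta$.

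Let $\xi_i(\theta)$ be $p_\theta(i)/\rho(\theta)$ clipped to $[-1,1]$. The map $\xi$ is odd and continuous, and at least $m^n/2$ of its entries equal $\pm1$. Fix a non-zero smooth function $b$ supported in $(0,1)^n$, and set
$$u_\theta(x):=\eta\,m^{-\beta}\sum_i\xi_i(\theta)\,b(m(x-x_i)).$$
For a small constant $\eta>0$, the image $F_\theta:=f_{1/2+u_\theta}$ lies in $\mathcal F$ for all $\theta$. By the equality case of (1),
$$\|F_\theta-F_{-\theta}\|_2^2=2\|u_\theta\|_1\ge cN^{-\beta/n}.$$

Let $U$ be the $2N\times M$ matrix with entries $i^j$, for $0\le j<2N$ and $1\le i\le M$. Its kernel contains no non-zero $2N$-sparse vector. The map
$$\theta\mapsto U\big(\Phi(F_\theta)-\Phi(F_{-\theta})\big)$$
from $S^{2N}$ to $\mathbb R^{2N}$ is odd and continuous, so it has a zero. The difference of the two codes is $2N$-sparse, and hence $\Phi(F_\theta)=\Phi(F_{-\theta})$ at that zero. One of the two images then has squared reconstruction error at least $\frac14\|F_\theta-F_{-\theta}\|_2^2$. ∎

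## Appendix C. Proof of Proposition 3

The atoms are differences between edge approximations at consecutive scales, as in [3]. The approximations are quantized polynomials, as in [5]. We average over the rounding offset to make the encoder continuous. We then show that its Lipschitz constant does not grow with the number of scales.

*Scales.* Let $J:=\lfloor\log_2(1/\delta)\rfloor$. For $0\le j\le J$, put $\varepsilon_j:=2^{J-j}\delta$, and let $m_j$ be the least power of two that is at least $m2^{-(J-j)/\beta}$. The latter quantity is at least $1$, since $\delta\ge m^{-\beta}$. We have $\varepsilon_0\in(\frac12,1]$ and $m_{j+1}/m_j\in\{1,2\}$, and
$$\sum_jm_j^n\le Cm^n,\qquad m_j^{-\beta}\le\varepsilon_j,\qquad\frac{m_j^{-i}}{\varepsilon_j}\le\frac{m^{-i}}\delta\quad(0\le i\le r).\tag{12}$$
Let $\mathcal Q_j$ be the partition of $[0,1]^n$ into cubes of side $1/m_j$. Cubes at different levels are regarded as distinct. For $j\ge1$, each $Q\in\mathcal Q_j$ lies in a parent $Q'\in\mathcal Q_{j-1}$.

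*Quantized edges.* For $Q\in\mathcal Q_j$, let $\ell_{Q,\alpha}$, $|\alpha|\le r$, be the tensor Legendre polynomials, orthonormal for the uniform probability measure on $Q$. They are bounded by $C$ on $Q$. For $h\in\mathcal H$ and $u\in[0,1)$, define
$$\theta_{Q,\alpha}(h):=\frac1{\varepsilon_j|Q|}\int_Qh\,\ell_{Q,\alpha},\qquad h_j^u:=\varepsilon_j\sum_{|\alpha|\le r}\lfloor\theta_{Q,\alpha}(h)+u\rfloor\,\ell_{Q,\alpha}\quad\text{on }Q.$$
The orthogonal projection onto $\mathcal P_{n,r}$ is bounded on $L^\infty(Q)$ and reproduces Taylor polynomials of degree $r$. Also, $\ell_{Q,\alpha}$ is orthogonal to all polynomials of degree less than $|\alpha|$. Taylor's theorem and (12) therefore give
$$\|h-h_j^u\|_\infty\le C\varepsilon_j,\qquad|\theta_{Q,\alpha}(h)|\le Cm^{-|\alpha|}/\delta.\tag{13}$$

*Decoder and encoder.* Let $\Theta_Q:=(\theta_Q,\theta_{Q'})$ for $j\ge1$, and $\Theta_Q:=\theta_Q$ for $j=0$. Set $h_{-1}^u:=0$. The function $\mathbb 1_Q(x)\,(f_{h_j^u}-f_{h_{j-1}^u})$ depends on $(h,u)$ only through the integer vector $v=\lfloor\Theta_Q(h)+u\rfloor$, where $u$ is added to every coordinate. Call this function $\varphi_{Q,v}$. By (13),
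$$\|\varphi_{Q,v}\|_2^2\le C_1\varepsilon_j|Q|=:\omega_Q^2$$
for a constant $C_1$.

The atoms are the functions $\varphi_{Q,v}/\omega_Q$, for all pairs $(Q,v)$ that occur for some $h\in\mathcal H$ and $u\in[0,1)$. The bias $g_0$ is zero. The encoder is
$$\Phi(f_h)_{Q,v}:=\omega_Q\,w_v(\Theta_Q(h)),$$
where
$$\begin{aligned}w_v(\Theta)&:=\big|\{u\in[0,1):\lfloor\Theta+u\rfloor=v\}\big|\\&=\Big(1-\max_i(\Theta_i-v_i)_+-\max_i(v_i-\Theta_i)_+\Big)_+.\end{aligned}$$
Each $\theta_{Q,\alpha}$ is a linear functional of the image, because $h(x)=\int_0^1f_h(x,y)\,dy$. The maxima have at most $2D_r$ arguments. So $\Phi$ is a ReLU network of bounded depth with non-negative outputs.

*Loss.* The sum over levels telescopes, giving $\Psi\Phi(f_h)=\int_0^1f_{h_J^u}\,du$. By convexity, (1), and (13), the loss is at most $C\varepsilon_J=C\delta$.

*Sparsity.* As $u$ runs through $[0,1)$, each coordinate of $\lfloor\Theta_Q+u\rfloor$ changes at most once. At most $2D_r+1$ atoms per cube are therefore active. By (12), the total is at most $Cm^n$.

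*Width.* By (13), the part of $v$ that belongs to $Q$ takes at most
$$C\prod_{|\alpha|\le r}\max\{1,m^{-|\alpha|}/\delta\}=C\max_{0\le k\le r}m^{-ns_k}\delta^{-D_k}$$
values. Fix this part. Any two parent polynomials compatible with it differ by at most $C\varepsilon_j$ on $Q$, again by (13). The side of $Q$ is at least half that of $Q'$, so they differ by at most $C\varepsilon_j$ on $Q'$ as well. Hence the parent part of $v$ takes at most $C$ values. Summing over the cubes gives (3).

*Stability.* Let $h,h'\in\mathcal H$. Let $b_j$ be the function that equals, on each $Q\in\mathcal Q_j$, the mean of $|h-h'|$ over $Q$. Then $\|\theta_Q(h)-\theta_Q(h')\|_1\le Cb_j/\varepsilon_j$ on $Q$.

The set of $u$ for which $\lfloor\Theta+u\rfloor\ne\lfloor\Theta'+u\rfloor$ has measure at most $\|\Theta-\Theta'\|_1$. Therefore
$$\sum_v|w_v(\Theta)-w_v(\Theta')|\le2\min\{1,\|\Theta-\Theta'\|_1\}.$$
Square this, multiply by $\omega_Q^2$, and sum over all cubes. Assigning the parent terms to the preceding level gives
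$$\|\Phi(f_h)-\Phi(f_{h'})\|_2^2\le C\sum_{j=0}^J\int_{[0,1]^n}\min\{\varepsilon_j,\,b_j^2/\varepsilon_j\}.$$
By Lemma 4 below, the right-hand side is at most $C\|h-h'\|_1=C\|f_h-f_{h'}\|_2^2$. ∎

**Lemma 4.** *With $b_j$ and $\varepsilon_j$ as above,*
$$\sum_{j=0}^J\int\min\{\varepsilon_j,\,b_j^2/\varepsilon_j\}\le6\|h-h'\|_1.$$

*Proof.* The function $H(b,\varepsilon):=b\varepsilon/(b+\varepsilon)$ is concave in $b\ge0$ and lies between $0$ and $b$. It satisfies
$$H(b,\varepsilon)-H(b,\varepsilon/2)=\frac{b^2\varepsilon}{(b+\varepsilon)(2b+\varepsilon)}\ge\frac16\min\{\varepsilon,\,b^2/\varepsilon\}.$$
Put $I_j:=\int H(b_j,\varepsilon_j)$ for $j\le J$, and $I_{J+1}:=0$. The partitions are nested and $\varepsilon_{j+1}=\varepsilon_j/2$. Jensen's inequality thus gives $\int H(b_j,\varepsilon_j/2)\ge I_{j+1}$ for $j<J$, and the same holds trivially for $j=J$. The sum in the lemma is therefore at most
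$$6\sum_{j=0}^J(I_j-I_{j+1})=6I_0\le6\int b_0=6\|h-h'\|_1.\qquad∎$$
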